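# Spectral Ensemble Clustering in Linear Time with an Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ensemble clustering merges $r$ basic partitions of $n$ instances into one partition with $K$ clusters. Spectral Ensemble Clustering (SEC), due to Liu, Liu, Wu, Tao and Fu, does so by a normalized cut of the co-association matrix. Their main theorem identifies its objective with weighted K-means, which yields a heuristic with cost $O(nrK)$ per iteration and no guarantee on the value reached. We strengthen this equivalence by showing that the centroids can be confined to a random pool whose entire interaction with the data is computable in linear time. As a result, for every $K$, we obtain a $1-1/e$ fraction of the optimal SEC value, less $\varepsilon(1+\bar K/K)$, in time $(1/\varepsilon)^{O(1/\varepsilon)}nr$. Both bounds hold in expectation, and $\bar K$ is the average number of clusters in a basic partition. We then prove that exceeding $1-1/e$ is NP-hard, even when $\bar K\le K$. Finally, for unrestricted $\bar K/K$ we give a $1/r$-approximation and show that it is optimal under the Small-Set Expansion Hypothesis.

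**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications—*Data Mining*

**General Terms:** Algorithms, Theory

**Keywords:** Ensemble Clustering, Normalized Cut, Weighted K-means, Approximation

## 1. INTRODUCTION

Ensemble clustering takes several partitions of one data set and looks for a consensus among them, without returning to the features [21]. A common summary of the input is the co-association matrix, which counts how often two instances share a cluster [7]. Liu, Liu, Wu, Tao and Fu [15, 16] proposed SEC, the normalized cut of this matrix. Building on [5], they proved that SEC is a weighted K-means problem on explicit sparse vectors [15, Theorem 1]. Running $I$ iterations of K-means then costs $O(InrK)$.

Work that bears on solving SEC falls into two groups. The first pursues scale, through K-means iterations [15, 16], bipartite spectral methods [10], or coresets that are passed to another solver [12]. The second proves guarantees for the K-means cost. Its approximation schemes take time exponential in $K$ [14]. For general $K$, the best polynomial-time ratio we know of is $3+\ln 2+\varepsilon$ [2]. Statistical guarantees for ensembles [16, 22] address a separate question.

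Neither group settles how well SEC can be solved. The K-means cost is a constant minus the SEC objective, so a ratio for the former often says nothing about the latter. A closer precedent comes from combining two known ideas. Centroids are approximated by means of $O(1/\varepsilon)$ points [11], and choosing centers from a list is a submodular problem [8, 18] (see [9] for a bicriteria use of this combination). This route gives a factor $1-1/e$ with an additive loss, but it needs a list of $n^{O(1/\varepsilon)}$ centers.

We propose Localized SEC (LoSEC), which reaches this factor in linear time, with neither $I$ nor $K$ in the bound. The new ingredient is a localization theorem: a sampled centroid can be replaced by a single connected component of its sample, and a short branching random walk finds such a component. We then show that the factor $1-1/e$ is optimal, and determine the approximation threshold for arbitrarily fine basic partitions. The contribution is theoretical, and we report no experiments.

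## 2. LOCALIZED SPECTRAL ENSEMBLE CLUSTERING

Let $\pi_1,\dots,\pi_r$ be partitions of a set $\mathcal X$ of $n$ instances. Let $\pi_i$ have $K_i$ clusters, put $\bar K=\frac1r\sum_iK_i$, and let $2\le K\le n$. As in [15], $b(x)$ is the binary vector that marks the $r$ basic clusters containing $x$. Define
$$\mathbf S(x,z)=\langle b(x),b(z)\rangle,\qquad w_x=\sum_z\mathbf S(x,z),\qquad \ell_x=r/w_x .$$
For $C\subseteq\mathcal X$, write $b(C)$, $w(C)$ and $\ell(C)$ for the sums over $C$. For a partition $\pi=\{C_k\}$, set
$$v(C)=\frac{\|b(C)\|^2}{w(C)},\qquad v(\emptyset)=0,\qquad N(\pi)=\sum_kv(C_k).$$

Let $\mathbf D=\mathrm{diag}(w_x)$, let $\mathbf H$ be the indicator matrix of $\pi$, and let $\mathbf Z=\mathbf D^{1/2}\mathbf H(\mathbf H^\top\mathbf D\mathbf H)^{-1/2}$. The SEC value is
$$\frac1K\mathrm{tr}(\mathbf Z^\top\mathbf D^{-1/2}\mathbf S\mathbf D^{-1/2}\mathbf Z)=\frac{N(\pi)}K .$$
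Let $N^*$ be the maximum of $N$ over partitions into $K$ clusters, and let $\tau=\ell(\mathcal X)=\mathrm{tr}(\mathbf D^{-1}\mathbf S)$. Then
$$v(C)\le1,\qquad v(C)\le\frac{r|C|^2}{w(C)}\le\ell(C),\qquad 1\le\tau\le\bar K.\tag{1}$$
The first two statements follow from $0\le\mathbf S(x,z)\le r$ and Cauchy–Schwarz. The last follows from $v(\mathcal X)=1$ and $\ell_x\le\frac1r\sum_i1/|B_i(x)|$, where $B_i(x)$ is the cluster of $x$ in $\pi_i$.

The *gain* of a center $m$ at $x$ is
$$g_x(m)=2\langle b(x),m\rangle-w_x\|m\|^2=\ell_x-w_x\|b(x)/w_x-m\|^2 .$$
With $m_C=b(C)/w(C)$, expanding the square gives
$$\sum_{x\in C}g_x(m)=v(C)-w(C)\|m-m_C\|^2.\tag{2}$$
Thus the weighted K-means cost of $\pi$ is $\tau-N(\pi)$, which is Theorem 1 of [15]. Eq. 2 also shows that splitting a cluster never lowers $N$, so it suffices to output at most $K$ clusters.

We count arithmetic operations and elementary random draws at unit cost. Proofs are deferred to the appendix.

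### 2.1 From Weighted K-means to Local Centroids

Let $\lambda$ be the distribution $\lambda_x=\ell_x/\tau$. A random *step* from $x$ does one of the following, each with probability $1/2$:

- It jumps to a fresh draw from $\lambda$.
- It makes a Metropolis move. It proposes $z$ with probability $\mathbf S(x,z)/w_x$, accepts with probability $\min\{1,w_x^2/w_z^2\}$, and stays at $x$ on rejection.

For an integer $t\ge10$, a *local centroid* is drawn as follows.

1. Draw $s$ uniformly from $\{1,\dots,t\}$, and draw $z_1$ from $\lambda$.
2. For $j=2,\dots,s$, pick $i<j$ uniformly and obtain $z_j$ by one step from $z_i$.
3. Draw $h$ uniformly from $\{1,\dots,t^9\}$ and return $m=\dfrac{h}{t^5w_{z_1}}\sum_{j=1}^sb(z_j)$.

The *pool* $\mathcal L$ consists of the zero vector and $\lceil t^{20t}\tau\rceil$ independent local centroids. We write $a^+=\max\{a,0\}$.

**THEOREM 1.** *For every ensemble the following hold.*

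*(a) The pool, together with all positive gains $g_x(m)$ for $x\in\mathcal X$ and $m\in\mathcal L$, can be computed in expected time $t^{O(t)}nr$.*

*(b) For every fixed $C\subseteq\mathcal X$,*
$$\mathbb E\max_{m\in\mathcal L}\sum_{x\in C}g_x(m)^+\ \ge\ v(C)-\frac{10\ell(C)+3}{t}.$$

*(c) If $\tau\le t$, then (b) also holds with $g_x(m)$ in place of $g_x(m)^+$.*

**REMARK 1.** By Eq. 2, the maximum in (b) never exceeds $v(C)$. So one pool reproduces the value of each cluster up to a small expected error. Over the $K$ clusters of a partition, these errors sum to at most $(10\tau+3K)/t$.

**REMARK 2.** With $K$ similar clusters, $t$ independent draws all fall in a given cluster with probability about $K^{-t}$. A local centroid succeeds with probability at least $t^{-O(t)}/\tau$, because only its first draw has to locate the cluster. The proof uses two features of ensembles that general weighted K-means lacks: inner products are nonnegative, and the weights are their row sums.

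### 2.2 Linear-Time Consensus

For $M\subseteq\mathcal L$, let
$$F(M)=\sum_x\max_{m\in M\cup\{0\}}g_x(m).$$
This function is monotone and submodular. By Eq. 2, assigning each instance to its best center in $M\cup\{0\}$ gives a partition with at most $|M|+1$ clusters and $N\ge F(M)$.

The routine Greedy$(M_0)$ is a threshold greedy method in the manner of [3]. It starts from $M=M_0$ and scans the pool once for each threshold $1-\frac1t,1-\frac2t,\dots,0$. It adds any new center whose marginal gain meets the threshold, and stops when $|M|=K-1$.

Given $\varepsilon\in(0,1]$, LoSEC sets $t=\lceil10/\varepsilon\rceil$, draws the pool, and acts as follows.

- If $K>t$, it runs Greedy$(\emptyset)$.
- If $3\le K\le t$ and $\tau\le t^2$, it keeps the best result of Greedy$(\{m\})$ over $m\in\mathcal L$. This is partial enumeration, as in [13].
- If $K=2$ and $\tau\le t$, it keeps the best nearest-center partition over all pairs from $\mathcal L$.
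- Otherwise, it returns any partition into $K$ clusters.

**THEOREM 2.** *For every ensemble and every $K$, LoSEC runs in expected time $(1/\varepsilon)^{O(1/\varepsilon)}nr$ and returns a partition $\pi$ into $K$ clusters with*
$$\mathbb E\,N(\pi)\ \ge\ \Big(1-\frac1e\Big)N^*-\varepsilon(K+\tau).\tag{3}$$

**REMARK 3.** Suppose $\bar K\le\kappa K$. The large-scale experiments of [15], for example, use $K_i\le2K$. If the optimal SEC value is at least $\theta$, Eq. 3 gives the ratio $1-1/e-\varepsilon(1+\kappa)/\theta$. Since $0\le N\le K$, each run comes within $\varepsilon K$ of the bound in Eq. 3 with probability at least $\varepsilon$. The best of $O(\varepsilon^{-1}\log(1/\delta))$ runs therefore does so with probability at least $1-\delta$.

**REMARK 4.** An $\alpha$-approximation for K-means gives $N(\pi)\ge\tau-\alpha(\tau-N^*)$. With $\alpha\approx3.694$ [2], this is vacuous when $N^*\le0.72\,\tau$, and hence on every ensemble with $\tau\ge1.4K$. It exceeds $(1-1/e)N^*$ only when $N^*>0.87\,\tau$. For constant $K$, K-means approximation schemes [14] give a better value than Eq. 3. Theorem 2 improves on them by allowing $K$ to grow at no cost in time. Its dependence on $\varepsilon$ is too large for direct practical use.

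## 3. OPTIMALITY OF THE RATIO

The factor in Eq. 3 cannot be improved by allowing any polynomial running time.

**THEOREM 3.** *For every $\delta>0$ there is $\theta>0$ such that finding a partition with $N(\pi)\ge(1-1/e+\delta)N^*$ is NP-hard, even on ensembles with $N^*\ge\theta K$ and $K_i\le K$ for all $i$.*

**REMARK 5.** On these ensembles, the additive term of Eq. 3 is at most $2\varepsilon N^*/\theta$. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Eq. 3 cannot hold with a larger constant for algorithms that are polynomial for each fixed $\varepsilon$.

## 4. FINE BASIC PARTITIONS

The other experimental setting of [15] lets $K_i$ grow to $\sqrt n$. There $\tau$ can be much larger than $K$, and Eq. 3 weakens. The threshold itself changes in this setting. We use *SSE-hard* in the sense of [20], allowing Turing reductions. Under the Small-Set Expansion Hypothesis [19], such tasks are NP-hard.

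**THEOREM 4.** *Let $r\ge2$.*

*(a) For every ensemble and every $K$, a partition with $N(\pi)\ge N^*/r$ can be found deterministically in time $O(rn^2K)$.*

*(b) For every fixed $r$ and $\delta>0$ there is a constant $K$ such that finding a partition with $N(\pi)\ge(1/r+\delta)K$ is SSE-hard, even when $N^*\ge(1-\delta)K$ and all $K_i\le\sqrt n$.*

**REMARK 6.** Assume the hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then $1/r$ is the exact approximation threshold for SEC with $r$ basic partitions. Since $1-1/e>1/2$, the term $\varepsilon\tau$ cannot be deleted from Eq. 3. Since $\tau\le n$, the time in Theorem 2 also cannot be made polynomial in $1/\varepsilon$.

## 5. CONCLUSIONS

We refined the equivalence between SEC and weighted K-means into a reduction to a sparse selection problem. This gives a linear-time algorithm for every number of clusters, with the optimal factor $1-1/e$ and an additive loss. Under the Small-Set Expansion Hypothesis that loss is unavoidable, and the best purely multiplicative ratio is $1/r$. The best dependence on $\varepsilon$ remains open, as does the best ratio for a prescribed optimal value.

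## 6. REFERENCES

[1] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Combinatorial Optimization*, 2004.

[2] A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, and E. van Wijland. Spectral dual fitting for k-means. arXiv:2607.14654, 2026.

[3] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

[4] V. Cohen-Addad, Karthik C. S., and E. Lee. On approximability of clustering problems without candidate centers. In *SODA*, 2021. arXiv:2010.00087.

[5] I. Dhillon, Y. Guan, and B. Kulis. Kernel k-means: spectral clustering and normalized cuts. In *KDD*, 2004.

[6] U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.

[7] A. Fred and A. Jain. Combining multiple clusterings using evidence accumulation. *PAMI*, 2005.

[8] R. Gomes and A. Krause. Budgeted nonparametric learning from data streams. In *ICML*, 2010.

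[9] D. Hsu and M. Telgarsky. Greedy bi-criteria approximations for k-medians and k-means. arXiv:1607.06203, 2016.

[10] D. Huang, C.-D. Wang, J.-S. Wu, J.-H. Lai, and C.-K. Kwoh. Ultra-scalable spectral clustering and ensemble clustering. *TKDE*, 2020.

[11] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *SoCG*, 1994.

[12] B. Jourdan, G. Schwartzman, P. Macgregor, and H. Sun. Coreset spectral clustering. arXiv:2503.07227, 2025.

[13] S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. *Information Processing Letters*, 1999.

[14] A. Kumar, Y. Sabharwal, and S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. *JACM*, 2010.

[15] H. Liu, T. Liu, J. Wu, D. Tao, and Y. Fu. Spectral ensemble clustering. In *KDD*, 2015.

[16] H. Liu, J. Wu, T. Liu, D. Tao, and Y. Fu. Spectral ensemble clustering via weighted K-means: theoretical and practical evidence. *TKDE*, 2017.

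[17] A. Louis, P. Raghavendra, and S. Vempala. The complexity of approximating vertex expansion. In *FOCS*, 2013.

[18] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

[19] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *STOC*, 2010.

[20] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *CCC*, 2012. arXiv:1011.2586.

[21] A. Strehl and J. Ghosh. Cluster ensembles: a knowledge reuse framework for combining multiple partitions. *JMLR*, 2002.

[22] X. Zhang, H. Qiu, W. Liang, H. Liu, J. Hou, and Y. Jia. Generalization performance of ensemble clustering: from theory to algorithm. In *ICML*, 2025.

## APPENDIX

We write $[t]=\{1,\dots,t\}$. Symbols introduced within a proof are local to it.

## A. PROOF OF THEOREM 1

We begin with a fact about graphs.

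**LEMMA 1.** *Let $G$ be a graph on $t+1$ vertices. For a vertex $j$, choose a component of $G-j$ that contains the most neighbors of $j$, and let $d_j$ count the neighbors of $j$ outside it. Then $\sum_jd_j\le t$.*

*Proof.* Fix a breadth-first spanning forest. All neighbors of a root are its children. Suppose $j$ is not a root. A neighbor of $j$ that is also a descendant is a child, since adjacent vertices differ in depth by at most one. Every other neighbor remains connected to the root in $G-j$. So $d_j$ is at most the number of children of $j$, and the forest has at most $t$ edges. ■

**Proof of (a).** The quantity
$$\ell_x\,\frac{\mathbf S(x,z)}{w_x}\min\{1,w_x^2/w_z^2\}=r\,\mathbf S(x,z)\min\{w_x^{-2},w_z^{-2}\}$$
is symmetric in $x$ and $z$, so a step preserves $\lambda$. Every $z_j$ therefore has law $\lambda$, and
$$\mathbb E\,w_{z_j}=\sum_x\ell_xw_x/\tau=nr/\tau .$$

In time $O(nr)$ we build the cluster lists, the weights and an alias table for $\lambda$. A proposal from $x$ then takes time $O(r)$: choose a basic cluster of $x$ in proportion to its size, and then a uniform member of it.

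For $m=\alpha\sum_jb(z_j)$, scan the basic clusters of each $z_j$. This yields all nonzero products $\langle b(x),m\rangle$ in time $O(\sum_jw_{z_j})$. It also yields $\|m\|^2=\alpha\sum_j\langle b(z_j),m\rangle$. Instances that are not scanned have negative gain. As $w_z\ge r$, one local centroid costs $O(tnr/\tau)$ in expectation. Multiplying by the size of the pool proves (a).

**Proof of (b).** Let $\Delta=(10\ell(C)+2)/t$. If $v(C)\le\Delta$, the zero vector proves both (b) and (c). So assume $v(C)>\Delta$. Put $\bar w=w(C)/|C|$ and $u=r|C|/\bar w$. By Eq. 1, $v(C)\le u\le\ell(C)$. Hence $u>2/t$ and $\ell(C)/u\le t$.

*Step 1: an ideal sample.* For the analysis only, draw $z_1,\dots,z_t$ independently and uniformly from $C$. Let $\alpha=1/(t\bar w)$ and $\hat m=\alpha\sum_jb(z_j)$, so that $\mathbb E\hat m=m_C$. As in [11], the error $E_1=w(C)\|\hat m-m_C\|^2$ satisfies
$$\mathbb EE_1\le w(C)\,\alpha^2tr=u/t .$$

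Call $x$ and $z$ *close* if $\mathbf S(x,z)\ge r/t$. Closeness of the samples defines a graph on $[t]$. Let $J_1,J_2,\dots$ be its components, and put $m_a=\alpha\sum_{j\in J_a}b(z_j)$.

Assign each $x\in C$ to a component with the most indices $j$ for which $z_j$ is close to $x$. Let $d(x)$ count such indices in the other components, and let $C_a$ be the set assigned to $J_a$. The samples not close to $x$ have total similarity at most $r$ with $x$. Thus, for $x\in C_a$,
$$\langle b(x),\hat m-m_a\rangle\le\alpha r\,(d(x)+1).\tag{4}$$

Add one more uniform sample $z_0$ and apply Lemma 1 to the closeness graph on $\{0,\dots,t\}$. The samples are exchangeable, so $\mathbb E\,d(z_0)\le1$. Therefore $E_2=2\alpha r\sum_{x\in C}(d(x)+1)$ satisfies
$$\mathbb EE_2\le4\alpha r|C|=4u/t .$$

Call $z\in C$ *typical* if $t^{-3}\le w_z/\bar w\le t^3$. Over $C$, the ratio $w_z/\bar w$ has mean $1$, and its reciprocal has mean $\ell(C)/u\le t$. By Markov's inequality, some sample is atypical with probability at most $t(1+t)/t^3\le1/4$.

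Call the sample *good* if all its points are typical and $E_1+E_2\le10u/t$. By Markov's inequality again, it is good with probability at least $1/4$.

*Step 2: one component suffices.* Fix a good sample. The vectors $m_a$ are nonnegative, so $\sum_a\|m_a\|^2\le\|\hat m\|^2$. Together with Eqs. 2 and 4, this gives
$$\sum_a\Big(2\langle b(C_a),m_a\rangle-w(C)\|m_a\|^2\Big)\ \ge\ v(C)-E_1-E_2 .$$

Let $p_a=w(C_a)/w(C)$. A term with $p_a=0$ is nonpositive. Any other term equals $p_aG_a$, where
$$G_a=\sum_{x\in C_a}g_x(m_a/p_a)\le1 .$$
There are at most $t$ components, so those with $p_a<t^{-2}$ contribute at most $1/t$ in total. We have $\sum_ap_a=1$ and $v(C)-(10u+1)/t>0$. Hence some $a$ satisfies
$$p_a\ge t^{-2},\qquad G_a\ge v(C)-(10u+1)/t .$$

Order the samples of $J_a$ so that each one after the first is close to an earlier one, and let $z$ be the first. The vector $m_a/p_a$ has the form of a local centroid with the real multiplier
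$$h^*=\frac{t^4w_z}{\bar w\,p_a}\in[t,t^9].$$
Rounding $h^*$ down scales this vector by some $c\in[1-1/t,1]$. Since $g_x(cm)\ge c\,g_x(m)$ and $G_a\le1$, the total gain on $C_a$ falls by at most $1/t$. The rounded center $m$ thus satisfies
$$\sum_{x\in C}g_x(m)^+\ge v(C)-\Delta.\tag{5}$$

*Step 3: change of measure.* Let $U_s\subseteq C^s$ be the set of tuples with three properties: all entries are typical, each entry after the first is close to an earlier one, and some $h\in[t^9]$ gives a center satisfying Eq. 5. By Step 2, every good sample contains such a tuple at some ordered list of distinct indices. A union bound over these lists gives
$$\frac14\le\sum_{s=1}^tt^s\,\frac{|U_s|}{|C|^s}.\tag{6}$$

A typical $x$ has $\ell_x\ge u/(t^3|C|)\ge2/(t^4|C|)$. If $x$ and $z$ are typical and close, a step from $x$ reaches $z$ with probability at least
$$\frac12\cdot\frac{\ell_x}{t}\cdot t^{-12}\ge\frac{t^{-17}}{|C|}.$$
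Now fix a tuple in $U_s$. The sampler picks its length, a suitable $h$, its first entry, and then suitable parents and its other entries with probability at least
$$t^{-1}\cdot t^{-9}\cdot\frac{t^{-4}}{\tau|C|}\cdot\Big(\frac{t^{-18}}{|C|}\Big)^{s-1}\ge\frac{t^{-18s}}{\tau|C|^s}.$$

Summing over tuples and using Eq. 6, a local centroid satisfies Eq. 5 with probability at least $t^{-19t}/(4\tau)$. The whole pool fails with probability at most $\exp(-t^t/4)\le1/t$. The maximum in (b) is always nonnegative, so its expectation is at least $v(C)-\Delta-1/t$.

**Proof of (c).** For a good sample, Eq. 2 gives $\sum_{x\in C}g_x(\hat m)\ge v(C)-10u/t$. Rounding the multiplier as in Step 2, with $p_a$ replaced by $1$, costs at most $1/t$.

There are at least $|C|^t/4$ good samples. Because of the jumps, each draw of the sampler equals a prescribed typical $z$ with conditional probability at least $\ell_z/(2\tau)\ge t^{-5}/|C|$. So a local centroid has $\sum_{x\in C}g_x(m)\ge v(C)-\Delta$ with probability at least $t^{-5t-10}/4\ge t^{-19t}/(4\tau)$. Since $0\in\mathcal L$, we conclude as in (b). ■

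## B. PROOF OF THEOREM 2

*Running time.* We store the current best gain of each instance. One scan then takes time linear in the size of the pool plus the number of positive gains. Centers or pairs are enumerated only when $\tau\le t^2$, and then $|\mathcal L|=t^{O(t)}$. Theorem 1(a) gives the claimed time.

*The last two cases.* In the fourth case of LoSEC we have $\varepsilon\tau\ge K\ge N^*$, so Eq. 3 is trivial. In the third case, apply Theorem 1(c) to the two optimal clusters. Reassigning each instance to the better of the two resulting centers can only increase the total gain. So Eq. 2 gives $\mathbb EN(\pi)\ge N^*-(10\tau+3K)/t$.

*The greedy cases.* Let $C_1,\dots,C_K$ be optimal. Let $m_k\in\mathcal L$ maximize $G_k=\sum_{x\in C_k}g_x(m_k)^+$, and put $T=\sum_kG_k$. Then
$$T\le K,\qquad F(\{m_1,\dots,m_K\})\ge T,\qquad\mathbb ET\ge N^*-\frac{10\tau+3K}t .$$

By Eqs. 1 and 2, no marginal gain exceeds $1$. Marginal gains only decrease as $M$ grows. Hence each center that Greedy adds has marginal gain within $1/t$ of the best available.

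We now follow [18]. Let $M^*\subseteq\mathcal L$ have at most $p$ elements. Each addition changes the gap $\Gamma=F(M_0\cup M^*)-F(M)$ to at most $(1-1/p)\Gamma+1/t$. After $q\le K$ additions,
$$F(M)\ge(1-\gamma)F(M_0\cup M^*)+\gamma F(M_0)-K/t,\qquad\gamma=(1-1/p)^q.\tag{7}$$
If Greedy ends before $q$ additions, it has taken the whole pool, and Eq. 7 still holds.

For $K>t$, take $M^*=\{m_1,\dots,m_K\}$, $p=K$ and $q=K-1$. Then $\gamma\le1/e+1/K$, so
$$F(M)\ge(1-1/e)T-1-K/t\ge(1-1/e)T-2K/t .$$

For $3\le K\le t$, number the clusters so that $G_1\ge T/K$. Take $M_0=\{m_1\}$, $M^*=\{m_2,\dots,m_K\}$, $p=K-1\ge2$ and $q=p-1$. Eq. 7 gives
$$F(M)\ge\Big(1-\frac{\gamma p}{p+1}\Big)T-\frac Kt .$$
From $\ln(1+y)\ge2y/(2+y)$ for $y\ge0$,
$$-\ln\frac{\gamma p}{p+1}=\ln\Big(1+\frac1p\Big)+(p-1)\ln\Big(1+\frac1{p-1}\Big)\ge\frac2{2p+1}+\frac{2p-2}{2p-1}\ge1 .$$
So $F(M)\ge(1-1/e)T-K/t$.

In both cases $\mathbb EN(\pi)\ge(1-1/e)N^*-(10\tau+5K)/t$. As $t\ge10/\varepsilon$, Eq. 3 follows. ■

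## C. PROOF OF THEOREM 3

We use Feige's theorem [6], in the regular form recorded in [4, proof of Theorem 3.1].

**THEOREM A1.** *For every $\delta>0$ there are constants $s$ and $f\ge2$ for which the following is NP-hard. Given a family of $s$-element subsets of $U$, with every element in exactly $f$ sets, and $k=|U|/s$, distinguish:*

- *Yes: some $k$ sets cover $U$.*
- *No: any $k$ sets cover at most $(1-1/e+\delta)|U|$ elements.*

We may assume that $\delta$ is small. We may also assume that $k$ exceeds any given constant, since otherwise exhaustive search is polynomial. Put $R=sf$, and fix an integer $q\ge\max\{f^4/\delta^3,R/\delta\}$.

*Step 1: small intersections.* We use a deterministic variant of the lift in [4]. An instance is a pair $(u,a)$, where $u\in U$ and $a$ assigns a number in $[q]$ to each of the $f$ sets containing $u$. Thus $n=|U|q^f$. Let $K=qk$.

Each set $B$ and each $c\in[q]$ define a *block* $\{(u,a):u\in B,\ a_B=c\}$. Blocks have size $n/K$, and every instance lies in $f$ blocks. Two distinct blocks share at most $sq^{f-2}=n/(qK)$ instances.

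In the Yes case, $K$ blocks partition $\mathcal X$. In the No case, take any $K$ blocks, and let $y_B$ be the fraction of the blocks of $B$ that are taken. Then $\sum_By_B=k$, and the fraction of instances covered is
$$\frac1{|U|}\sum_{u\in U}\Big(1-\prod_{B\ni u}(1-y_B)\Big).$$
This expression is convex when mass moves between two coordinates. It is therefore maximized at a $0/1$ vector [1], so it is at most $1-1/e+\delta$.

*Step 2: a quadratic gap.* For a partition $\pi$ into $K$ clusters, define
$$\Gamma(\pi)=\frac{(R-f)K}n+\frac1n\sum_{C\in\pi}\ \sum_{\text{blocks }Y}\frac{|C\cap Y|^2}{|C|}.$$
In the Yes case, the partition into blocks has $\Gamma\ge1$.

In the No case, call $Y$ *heavy* for $C$ if $|C\cap Y|\ge\delta|C|/f$. Since $\sum_Y|C\cap Y|=f|C|$, there are at most $f^2/\delta$ heavy blocks, and the other blocks contribute at most $\delta|C|$ to the inner sum. By Bonferroni's inequality,
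$$\sum_{Y\text{ heavy}}|C\cap Y|\le|C|+\frac{f^4}{\delta^2}\cdot\frac n{qK}\le|C|+\frac{\delta n}K .$$
So the heavy blocks contribute at most $\max_Y|C\cap Y|+\delta n/K$. The clusters are disjoint, so these maxima sum to at most the coverage of $K$ blocks. Also $RK/n\le R/q\le\delta$. Hence every $\pi$ has $\Gamma(\pi)\le1-1/e+4\delta$.

*Step 3: the ensemble.* Each set of the family meets fewer than $R$ others. Color the sets greedily with $R$ colors so that sets of one color are disjoint, and let blocks inherit the colors. For each color $i$, let $\chi_i$ be the partition of $\mathcal X$ into the blocks of color $i$ and singletons.

Let $\mathbf T$ be the co-association matrix of $\chi_1,\dots,\chi_R$. Then
$$\mathbf T=\sum_Y\mathbf 1_Y\mathbf 1_Y^\top+(R-f)\mathbf I ,$$
and all its row sums are equal and at most $Rn/K$.

We reduce the number of clusters by hashing. Choose $d$ with $n\le2^d<2n$, and a power of two $P$ with $\delta K/2<P\le\delta K$. Label the clusters of $\chi_i$ by distinct elements of $\mathrm{GF}(2^d)$. For each $i\in[R]$ and $y\in\mathrm{GF}(2^d)$, create a basic partition that labels $x$ by the first $\log_2P$ bits of $y\cdot\chi_i(x)$.

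There are polynomially many basic partitions, each with at most $P\le K$ clusters. Distinct labels collide for exactly a $1/P$ fraction of the $y$. Therefore
$$\mathbf S=2^d\Big(\big(1-\tfrac1P\big)\mathbf T+\tfrac RP\mathbf 1\mathbf 1^\top\Big).$$
All weights equal one number $w$, with $Rn/P\le2^{-d}w\le(1+\delta)Rn/P$. It follows that $N(\pi)=\beta\,\Gamma(\pi)+\beta_0$, where
$$\beta=\frac{2^d(1-1/P)n}w\ge\frac{\delta K}{8R},\qquad\beta_0=\frac{2^dRn}{Pw}\in[0,1].$$

For large $k$ we have $\delta\beta\ge1$. The No case then has $N^*\le(1-1/e+5\delta)\beta$. The Yes case has $N^*\ge\beta\ge\theta K$, with $\theta=\delta/(8R)$. An algorithm with ratio $1-1/e+6\delta$ on the promised ensembles would separate the two cases. Rescaling $\delta$ finishes the proof. ■

## D. PROOF OF THEOREM 4

**Proof of (a).** Put
$$v_i(C)=\sum_{B\in\pi_i}\frac{|C\cap B|^2}{w(C)},\qquad N_i(\pi)=\sum_kv_i(C_k).$$
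Then $N=\sum_iN_i$ and $\sum_iv_i(\mathcal X)=1$. Eq. 2, applied to the coordinates of $\pi_i$ alone, gives $N_i(\pi)\ge v_i(\mathcal X)$ for every $\pi$.

Let $H_i$ be the maximum of $\sum_A|A|^2/w(A)$ over families of at most $K-1$ disjoint nonempty sets, each contained in a cluster of $\pi_i$. The value $v_i(C)$ is a weighted average of $|C\cap B|^2/w(C\cap B)$ over the clusters $B\in\pi_i$ that meet $C$. Take the best $B$ for each cluster of an optimal partition $\pi^*$, and discard the worst of the $K$ intersections. This shows $H_i\ge(1-1/K)N_i(\pi^*)$.

Let $\pi^{(i)}$ consist of a family attaining $H_i$ and one cluster for the remaining instances. Then $N(\pi^{(i)})\ge H_i+1-v_i(\mathcal X)$. Since $N^*\le K$ and $r\ge2$,
$$\max_iN(\pi^{(i)})\ge\Big(1-\frac1K\Big)\frac{N^*}r+1-\frac1r\ge\frac{N^*}r .$$

It remains to compute $H_i$. We have
$$\frac{|A|^2}{w(A)}=\max_c\sum_{x\in A}(2c-w_xc^2),\qquad2c-w_xc^2=\frac1{w_x}-w_x\Big(c-\frac1{w_x}\Big)^2 .$$
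Fix the maximizers $c$ of an optimal family. Within each basic cluster, move every $x$ to the value nearest to $1/w_x$ among $0$ and the maximizers of that cluster. Here $0$ means unassigned, and ties are broken consistently. The objective does not decrease.

So the sets may be taken to be intervals of $\mathcal X$, sorted by $(\pi_i(x),w_x)$. Dynamic programming over prefixes finds the best family of at most $K-1$ such intervals in time $O(n^2K)$. ■

For (b), consider a weighted graph on $V$ with stationary measure $\mu$ and walk operator $P$. Inner products are taken in $L^2(\mu)$. We use Theorem 3.5 of [20], simplified by the Gaussian hypercontractive bound: a set of measure $a$ has noise stability at most $a^{2/(1+\rho)}$ at correlation $\rho$.

**THEOREM A2.** *For all sufficiently small $\eta>0$, all $K$ and all $\gamma>0$, it is SSE-hard to distinguish:*

- *Yes: $V$ splits into sets $V_1,\dots,V_K$ of measure $1/K$ with $\langle\mathbf 1_{V_k},P\mathbf 1_{V_k}\rangle\ge(1-2\eta)/K$.*
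- *No: every $Y\subseteq V$ has $\langle\mathbf 1_Y,P\mathbf 1_Y\rangle\le\mu(Y)^{1+\eta/4}+\gamma$.*

**Proof of (b).** Let $\delta<1/10$. Suppose an algorithm returns $N(\pi)\ge(1/r+4\delta)K$ whenever $N^*\ge(1-\delta)K$ and all $K_i\le\sqrt n$. We show that it separates the cases of Theorem A2, which suffices after rescaling $\delta$.

Fix a small $\eta\le\delta/20$, and put $\sigma=\delta/(4r)$. Choose $K$ so large that $(2a/\sigma^2)^{1+\eta/4}\le\sigma a$ for all $a\le3/(\delta K)$. Set
$$\beta=\frac\delta{8K},\qquad\gamma=\frac{\sigma\beta}2,\qquad\zeta=\frac{\delta\beta}4,\qquad\mathcal I=\Big[\frac\beta2,\frac3{\delta K}\Big].$$

*Step 1: functions.* In the No case, let $f:V\to[0,1]$ have mean $a\in\mathcal I$. Put $T=\{Pf>\sigma\}$ and $Y=T\cup\{f>\sigma^2\}$. Then $\mu(T)\le a/\sigma$ and $\mu(Y)\le2a/\sigma^2$, so
$$\|Pf\|^2\le\sigma a+\langle f,P\mathbf 1_T\rangle\le\sigma a+\sigma^2\mu(T)+\langle\mathbf 1_Y,P\mathbf 1_Y\rangle\le4\sigma a.\tag{8}$$

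*Step 2: an ideal ensemble.* We use the standard device of independent neighbors of one vertex, as in [17]. Cut $[0,1]$ into intervals $I_y$ of length $\mu(y)$, for $y\in V$. Separately, cut it into $L=\lceil2K|V|/\eta\rceil$ equal cells.

Draw $u\sim\mu$ and independent random neighbors $y_1,\dots,y_r$ of $u$. Let $\pi_i$ be the cell of an independent uniform point of $I_{y_i}$. Each $\pi_i$ is uniform on $[L]$. For an event $C$, possibly randomized, put
$$Q(C)=\frac Lr\sum_{i=1}^r\sum_{j=1}^L\Pr[C,\ \pi_i=j]^2 .$$

In the Yes case, let $C_k=\{u\in V_k\}$. At most $(1+\eta)L/K$ cells overlap the intervals of $V_k$. With probability at least $(1-2\eta)/K$, the event $C_k$ occurs and $\pi_i$ is one of these cells. By Cauchy–Schwarz,
$$Q(C_k)\ge\frac{(1-2\eta)^2}{(1+\eta)K}\ge\frac{1-5\eta}K.\tag{9}$$

In the No case, let $a=\Pr[C]\in\mathcal I$ and $f_i=\Pr[C\mid\pi_i]$. The function $\tilde f_i(y)=\mathbb E[f_i\mid y_i=y]$ takes values in $[0,1]$ and has mean $a$. For $i\ne j$, Eq. 8 gives $\mathbb Ef_if_j=\langle P\tilde f_i,P\tilde f_j\rangle\le4\sigma a$. Moreover,
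$$rQ(C)=\sum_i\mathbb Ef_i^2=\mathbb E\Big[\mathbf 1_C\sum_if_i\Big].$$
By Cauchy–Schwarz, $\xi=rQ(C)/a$ satisfies $\xi^2\le\xi+4\sigma r^2$. So $\xi\le1+4\sigma r^2$, that is,
$$Q(C)\le(1/r+\delta)\Pr[C].\tag{10}$$

*Step 3: a finite ensemble.* The tuple $(u,\pi_1,\dots,\pi_r)$ has $|V|L^r$ possible values, whose probabilities are computable in polynomial time. Take $n=\lceil2|V|L^{r+1}/\zeta\rceil$ instances, giving each value a number of copies within one of $n$ times its probability.

A set $C$ of instances defines a randomized event, which accepts each value with probability equal to the fraction of its copies in $C$. Define
$$\mathrm{As}(C)=\frac{L\|b(C)\|^2}{rn^2},\qquad\mathrm{Vol}(C)=\frac{L\,w(C)}{rn^2},\qquad\mathrm{Cut}=\mathrm{Vol}-\mathrm{As}.$$
The empirical and ideal distributions are within $|V|L^r/n$ in $\ell_1$. Hence
$$|\mathrm{As}(C)-Q(C)|\le\zeta,\qquad|\mathrm{Vol}(C)-\Pr[C]|\le\zeta.\tag{11}$$
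This holds however the event treats values that have no copies.

*Step 4: accumulating clusters.* Eq. 10 says nothing about very small sets, so we merge the outputs of several calls. Put $c=1/r+2\delta$. Starting from $A=\emptyset$, we maintain
$$\mathrm{Cut}(A)\le(1-c)\,\mathrm{Vol}(A).$$

While $\mathrm{Vol}(A)<\beta$, run the algorithm on the ensemble restricted to $\mathcal X\setminus A$. It has at least $n/2\ge L^2$ instances, so the bound on the $K_i$ holds. Primes denote quantities in this restricted ensemble, with the same scaling. For $C\subseteq\mathcal X\setminus A$,
$$\mathrm{Vol}'(C)\le\mathrm{Vol}(C)\le\mathrm{Vol}'(C)+\mathrm{Vol}(A).$$

In the Yes case, Eqs. 9 and 11 give
$$\mathrm{As}(C_k\setminus A)\ge\frac{1-5\eta}K-\zeta-2\beta\ge\frac{1-3\delta/4}K,\qquad\mathrm{Vol}'(C_k\setminus A)\le\frac{1+\delta/4}K .$$
The restricted optimum is therefore at least $(1-\delta)K$, and the algorithm returns a value of at least $(c+2\delta)K$.

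The total volume is at most $2$. So at most $2\delta K$ of the returned clusters have $\mathrm{Vol}'>1/(\delta K)$, and each has value at most $1$. Thus some returned cluster $C$ has $\mathrm{Vol}'(C)\le1/(\delta K)$ and $v'(C)\ge c$. Add it to $A$. The invariant persists, because $\mathrm{Cut}(A\cup C)\le\mathrm{Cut}(A)+\mathrm{Cut}'(C)$.

In the Yes case, at most $n$ calls therefore produce a set with
$$\beta\le\mathrm{Vol}(A)\le2\beta+\frac1{\delta K}\le\frac2{\delta K},\qquad\mathrm{As}(A)\ge c\,\mathrm{Vol}(A).$$

In the No case there is no such set. Its probability would lie in $\mathcal I$, and Eqs. 10 and 11 would give
$$\mathrm{As}(A)\le(1/r+\delta)\mathrm{Vol}(A)+2\zeta<c\,\mathrm{Vol}(A).$$
Accepting exactly when the procedure finds such a set separates the two cases. ■
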